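# A square-root barrier for multiple predicting *K*-fold cross-validation with smooth losses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Multiple predicting cross-validation (*MPCV*) fits a model on each of $K$ folds and scores the average of the $K-1$ out-of-fold predictions. It was proposed as a consistent method of variable selection with $K$ of order $\log n$. We show that far more folds are needed. For smooth convex losses, under moment and eigenvalue conditions and with a true model of bounded size, $K=o(\sqrt n)$ keeps the limiting probability of correct selection below 0.843, and consistency requires $K/\sqrt n\to\infty$. This lower bound is attained, because the small-sample bias of the fold estimates survives averaging and can act as a penalty. In a fixed linear model with symmetric covariates and folds of size at least a power of $n$, *MPCV* with the linex loss is consistent if and only if $K/\sqrt n\to\infty$, for every non-degenerate error distribution with exponential moments. We also allow $q\to\infty$ Gaussian redundant variables, with $q$ polynomial in $n$, candidate models of size $n^{o(1)}$ and a minimum-signal condition. The threshold then becomes an explicit multiple of $\sqrt{n\log q}$. For a fixed true model and $K$ of that order, we find the exact number of false positives.

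**KEYWORDS** Cross-validation; model selection; number of folds; second-order bias; lower bound

## 1. Introduction

The ability of cross-validation (CV) to identify a parametric model depends on how the data are split. Stone (1977) linked leave-one-out CV to AIC, and Zhang (1993) showed that $K$-fold CV overfits with positive limiting probability. Shao (1993) obtained consistency by letting the construction sample be a vanishing fraction of the data. Yang (2007) studied the splitting ratio for general regression procedures, and Feng and Yu (2019) extended Shao's approach to high-dimensional generalised linear models. Reversed $K$-fold CV, which constructs on one fold and averages the validation *losses*, is discussed by Yu and Feng (2014) and Lei (2025).

Jung (2018) also constructs on one fold, but averages the *predictions* before computing the loss. Theorem 2.2 of that paper states that the resulting method, *MPCV*, is variable-selection consistent for least squares with $K=O(\log n)$. The argument expands the prediction error of a single fold's fit, whose large variance supplies the penalty. Averaging $K-1$ predictions divides that variance by $K-1$, so the argument does not carry over. We show that the conclusion fails as well.

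This raises the question of whether another loss, or another $K$, can make *MPCV* consistent. The averaged fit is the split-and-average estimator of distributed learning. Zhang, Duchi, and Wainwright (2013) proved that it keeps the optimal estimation rate for $K\le\sqrt n$. Rosenblatt and Nadler (2016) showed that its second-order bias is $K$ times that of the full-sample estimator. These are the closest results to ours, and they treat the bias as a cost. We show that, in model selection, it can supply the missing penalty.

We obtain three results for smooth convex losses, under the conditions in Section 2.1.

1. If the true model has bounded size, consistency requires $K/\sqrt n\to\infty$ (Theorem 2.2).
2. This order cannot be improved. In fixed linear models with symmetric covariates, a single loss attains it for all non-degenerate errors with exponential moments (Corollary 2.4).
3. With a growing number of Gaussian redundant variables, and a bias that increases with the model size, there is a sharp threshold for $K$ with an explicit constant (Theorem 2.5). Here $p$ may be any power of $n$, while the candidates have size $n^{o(1)}$.

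In the consistent cases, each scored prediction uses a fraction $1-1/K\to1$ of the data. The mechanism is therefore different from Shao's, and to our knowledge it has not been described before.

Section 2 gives the general theory, and Section 3 works out examples, including a design for which adding folds does not help. Section 4 discusses the limitations. Proofs are in the Appendix.

## 2. Multiple predicting cross-validation

### 2.1. MPCV with a general loss

Let $(x_i,y_i)$, $i=1,\dots,n$, be *iid* copies of $(x,y)$ with $x\in\mathbb R^p$. The distribution may depend on $n$. The sample is divided, independently of the data, into $K\ge2$ folds $I_1,\dots,I_K$ of size $m=n/K$. For a loss $\ell(y,t)$, put
$$L_k(b)=\sum_{i\in I_k}\ell(y_i,x_i'b),\qquad L=\sum_{k=1}^K L_k .$$

The candidates are all sets $D\subset\{1,\dots,p\}$ with $|D|\le s$. The true coefficient vector is $\beta$, its support is $D^*$, and $d=|D^*|$. An intercept, if present, is included in $D^*$ and in every candidate.

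Let $\hat\beta_{k,D}$ minimise $L_k$ over vectors supported on $D$. As in Equation (12) of Jung (2018), *MPCV* selects a minimiser $\hat D$ of
$$MP(D)=2\sum_{k=1}^K L_k\Big(\frac1{K-1}\sum_{k'\ne k}\hat\beta_{k',D}\Big)-2L(\beta).\tag{1}$$
The last term is only a centring. We set $MP(D)=\infty$ if some fold has no minimiser.

Write $\ell_l$ for the $l$th derivative of $\ell(y,\cdot)$ at $x'\beta$, and let
$$H=E(\ell_2xx'),\qquad V=E(\ell_1^2xx'),\qquad F=\max_{1\le l\le4}\ \sup_{|t-x'\beta|\le1}\Big|\frac{\partial^l\ell(y,t)}{\partial t^l}\Big|.$$
We use the following conditions.

- **(M1)** $\ell(y,\cdot)$ is convex and four times continuously differentiable, and $E(\ell_1x)=0$. Each moment of $F$, and of each coordinate of $x$, is bounded uniformly in $n$ and in the coordinate.
- **(M2)** The eigenvalues of $H$ and $V$ are bounded away from $0$ and $\infty$.
- **(M3)** $1\le d<s\le p$, $s=n^{o(1)}$, $p=n^{O(1)}$, and $m\ge n^\delta$ for a fixed $\delta\in(0,1/2]$.
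- **(M4)** For a fixed $\eta_0>0$, each non-zero coefficient other than the intercept is at least $n^{\eta_0}(n^{-1/2}+K/n)$ in absolute value.

The inequality $d<s$ ensures that an overfitted candidate exists. When $p=n^{o(1)}$, we may take $s=p$ and compare all subsets. Condition (M4) serves only to exclude underfitted models. We call the problem *fixed* if the loss and the distribution of $(x,y)$ do not depend on $n$. In that case (M4) follows from (M3).

### 2.2. Theoretical properties

Subscripts denote sub-vectors and sub-matrices, $*$ stands for $D^*$, a bar denotes an average over folds, and $\|b\|_H^2=b'Hb$. For $D\supset D^*$, define
$$u_{k,D}=(mH_D)^{-1/2}\sum_{i\in I_k}\ell_{1,i}\,x_{i,D},\qquad c_K=\frac{2K-1}{(K-1)^2}\le\frac6K,$$
and
$$b_D=H_D^{-1}E\Big[x_D\Big\{\ell_1\ell_2\,x_D'H_D^{-1}x_D-\tfrac12\ell_3\,x_D'H_D^{-1}V_DH_D^{-1}x_D\Big\}\Big].\tag{2}$$
The vector $b_D/m$ is the classical second-order bias of $\hat\beta_{k,D}$ (Cox and Snell 1968; Rilstone, Srivastava, and Ullah 1996).

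We call the problem *unbiased* in two cases. The first is squared error loss with $E(y\mid x)=x'\beta$. The second is $\ell(y,t)=\rho(y-t)$ with $\rho$ even and $y-x'\beta$ symmetric and independent of $x$.

**Lemma 2.1:** *Assume* (M1)–(M3). *With probability tending to one, all candidates $D\supset D^*$ satisfy*
$$MP(D)=-K\|\bar u_D\|^2+c_K\sum_{k=1}^K\|u_{k,D}-\bar u_D\|^2+\frac{K^2}{n}\|b_D\|_H^2+\mathrm{Rem}_D,\tag{3}$$
*where $|\mathrm{Rem}_D|\le n^{-\delta/4}(1+K^2/n)$. In an unbiased problem, $b_D=0$ and $|\mathrm{Rem}_D|\le n^{-\delta/4}$.*

*If* (M4) *also holds, then with probability tending to one, $MP(D)>MP(D^*)$ for all candidates $D\not\supset D^*$.*

The first term in (3) is the in-sample gain from fitting $D$. For a fixed model and $K\to\infty$, the second tends to $2\,\mathrm{tr}(H_D^{-1}V_D)$, which is the AIC penalty when $\ell$ is the negative log-likelihood. Only the third term can diverge.

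**Theorem 2.2:** *Assume* (M1)–(M3), *with $d$ bounded.*

*(a) If $K=o(\sqrt n)$, or if the problem is unbiased, then*
$$\limsup_{n\to\infty} P(\hat D=D^*)\le P(\chi_1^2\le2)<0.843 .$$

*(b) If $K=O(\sqrt n)$, then $\limsup P(\hat D=D^*)<1$.*

The restriction $m\ge n^\delta$ is automatic along any subsequence with $K=O(\sqrt n)$. Thus $K/\sqrt n\to\infty$ is necessary for consistency with no assumption on the fold size.

Part (a) covers least squares with normal covariates, fixed $p$ and $K\approx\log n$. Such designs satisfy conditions (C1)–(C3) and (C5) of Jung (2018). They also satisfy the balance condition (C4) on the folds actually used, which is how Shao (1993) imposes it. As printed, (C4) ranges over all subsets of size $m$, and that version is incompatible with (C1) for $p\ge2$. Applied to the subsets where an entry of $x_ix_i'$ is largest or smallest, it would force most of these rank-one matrices to be close to their well-conditioned average.

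Beyond $\sqrt n$ folds, the bias decides the outcome.

**Theorem 2.3:** *Consider a fixed problem satisfying* (M1)–(M3), *with $K/\sqrt n\to\infty$. If $\|b_D\|_H>\|b_*\|_H$ for every candidate $D\supsetneq D^*$, then $P(\hat D=D^*)\to1$. If $\|b_D\|_H<\|b_*\|_H$ for some such $D$, then $P(\hat D=D^*)\to0$.*

To apply this, take the linear model $y=x'\beta+\epsilon$ with an intercept and with $\epsilon$ independent of $x$. Let $\ell(y,t)=\rho(y-t)$ and $\psi=\rho'$, and shift the intercept so that $E\psi(\epsilon)=0$. Put
$$\mu=E\psi'(\epsilon),\qquad \kappa=\frac{E\psi^2(\epsilon)\,E\psi''(\epsilon)-2\mu\,E\{\psi(\epsilon)\psi'(\epsilon)\}}{2\mu^3}.$$
The norm $\|b_D\|_H$ is invariant under invertible linear changes of $x_D$. We may therefore take $x_D=(1,w_D')'$, where $w_D$ has mean zero and identity covariance. Then (2) gives $b_D=\kappa E(x_D\|x_D\|^2)$, so
$$\|b_D\|_H^2=\mu\kappa^2\Big\{|D|^2+\big\|E(w_D\|w_D\|^2)\big\|^2\Big\}.\tag{4}$$
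The last expectation is the skewness vector of Móri, Rohatgi, and Székely (1993). It vanishes if the covariates are symmetric about their mean.

It remains to find a loss with $\kappa\neq0$ whatever the error distribution. Consider the linex loss (see Zellner 1986),
$$\rho(r)=(e^{\alpha r}-1-\alpha r)/\alpha^2,\qquad \alpha\ne0\text{ fixed},$$
and let $\nu=\mathrm{Var}(e^{\alpha\epsilon})/(Ee^{\alpha\epsilon})^2$. After the shift, $Ee^{\alpha\epsilon}=1$. Hence $\mu=1$, $E\psi^2=\nu/\alpha^2$, $E\psi''=\alpha$ and $E(\psi\psi')=\nu/\alpha$. It follows that
$$\kappa=-\nu/(2\alpha),\tag{5}$$
which is non-zero whenever $\epsilon$ is non-degenerate. Theorems 2.2 and 2.3 now give the following.

**Corollary 2.4:** *Consider a fixed linear model as above, with $d<s$. Suppose the non-constant covariates have all moments, a non-singular covariance matrix, and a distribution symmetric about its mean. Suppose $\epsilon$ is non-degenerate and $e^{\alpha\epsilon}$ has all moments. If $K\le n^{1-\delta}$ for some $\delta>0$, then MPCV with the linex loss satisfies*
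$$P(\hat D=D^*)\to1\quad\Longleftrightarrow\quad K/\sqrt n\to\infty .$$

### 2.3. MPCV in high-dimensional selection

Let $N$ be the set of the $q=p-d$ redundant variables. To locate the threshold exactly, we add one condition.

- **(M5)** $x_N=\Gamma x_*+z$ for a non-random matrix $\Gamma$, where $z\sim\mathcal N(0,\Omega)$ is independent of $(x_*,y)$.

This allows correlated normal designs, and the true covariates need not be normal. Define $\mu=E\ell_2$, $\omega=E\ell_1^2$, $\gamma=\omega/\mu$, and
$$a=H_*^{-1}E\Big[x_*\Big\{\frac{\ell_1\ell_2}{\mu}-\frac{\omega\,\ell_3}{2\mu^2}\Big\}\Big],\qquad \Delta=2a'H_*b_*+\|a\|_H^2 .$$
We show in the Appendix that, under (M5), every $J\subset N$ of size $r$ satisfies
$$\|b_{D^*\cup J}\|_H^2-\|b_*\|_H^2=\Pi_r:=r\Delta+r(r-1)\|a\|_H^2 .\tag{6}$$

**Theorem 2.5:** *Assume* (M1)–(M5), *$q\to\infty$ and $\liminf\Delta>0$. Let*
$$K_0=\Big(\frac{2\gamma\,n\log q}{\Delta}\Big)^{1/2}.$$

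*(a) If $\liminf K/K_0>1$, then $P(\hat D=D^*)\to1$.*

*(b) If $\limsup K/K_0<1$, then $P(\hat D=D^*)\to0$.*

*(c) Suppose the loss and the distribution of $(x_*,y)$ are fixed, and $K^2/(2\gamma n\log q)\to\lambda\in(0,\infty)$. Suppose $\lambda\Pi_r-r$ has a unique minimiser $r_0$ over the integers $r\ge0$, and $s\ge d+r_0$. Then*
$$P(\hat D\supset D^*,\ |\hat D|=d+r_0)\to1 .$$

At $K=K_0$, the first redundant variable is charged $2\gamma\log q$. This is the level of the risk inflation criterion of Foster and George (1994); see also Chen and Chen (2008). The penalty (6), however, is quadratic in $r$. For this reason, using a fixed fraction of the required folds admits only a bounded number of false positives.

## 3. Examples

### 3.1. Linear model

Let $e_1$ be the coordinate vector of the intercept. In the linear model of Section 2.2, $a=\kappa e_1$ and $e_1'H_*b_*=\mu\kappa d$. Hence
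$$\Delta=\mu\kappa^2(2d+1),\qquad \Pi_r=\mu\kappa^2\{(d+r)^2-d^2\},$$
with no symmetry assumption on $x_*$. For the linex loss and a fixed non-degenerate error distribution, the threshold under (M1)–(M5) is therefore
$$K_0=\Big\{\frac{8\,n\log q}{\nu\,(2d+1)}\Big\}^{1/2}.\tag{7}$$
For $\mathcal N(0,\sigma^2)$ errors, $\nu=e^{\alpha^2\sigma^2}-1$.

When $q\to\infty$, Equation (7) shows that $K\approx\log n$ selects the true model with probability tending to zero. If also $d/\log q\to\infty$, then $K_0=o(\sqrt n)$. Thus the boundedness of $d$ in Theorem 2.2 cannot be dropped.

In the setting of Theorem 2.5(c), suppose $4n\log q/(\nu K^2)\to t_0\in(0,\infty)$, where $t_0-1/2$ is not an integer. With probability tending to one,
$$|\hat D|=\max\{d,\ \text{the integer nearest to }t_0\}.$$
The number of folds thus fixes a minimum model size, and *MPCV* adds redundant variables until it is reached.

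### 3.2. A design for which more folds do not help

Corollary 2.4 needs some restriction on the covariates. Let $x=(1,w_1,w_2)'$, where $w_1$ is active, $w_2$ is redundant, and the distribution is as follows.

| $(w_1,w_2)$ | $(-1,\sqrt6)$ | $(-1,-\sqrt6)$ | $(0,0)$ | $(5,0)$ |
|---|---|---|---|---|
| Probability | $1/12$ | $1/12$ | $4/5$ | $1/30$ |

The two covariates have mean zero and identity covariance. Also $Ew_1^3=4$, $Ew_1w_2^2=-1$ and $Ew_1^2w_2=Ew_2^3=0$. The expression in braces in (4) equals $2^2+4^2=20$ for the true model and $3^2+3^2=18$ for the full model.

Take any loss and error distribution satisfying (M1) and (M2) with $\kappa\ne0$. By Theorems 2.2 and 2.3, no sequence $K\le n^{1-\delta}$ is consistent. Within this range, the probability of correct selection tends to zero once $K/\sqrt n\to\infty$.

### 3.3. Generalised linear models

For correctly specified Poisson and logistic regression, $V=H$, $\gamma=1$ and $E(\ell_1\ell_2\mid x)=0$. The usual likelihood then provides the required bias. We assume (M1)–(M5).

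For Poisson regression with an intercept, $\ell_2=\ell_3=e^{x'\beta}$ and $\mu=Ey$. Thus $a=-e_1/(2\mu)$ and $e_1'H_*b_*=-d/2$, which gives
$$\Delta=\frac{2d+1}{4Ey},\qquad K_0=\Big\{\frac{8\,(Ey)\,n\log q}{2d+1}\Big\}^{1/2}.$$

For logistic regression without an intercept, let $x_*$ have a fixed centred normal distribution and let $\beta_*$ be fixed. After a linear change, $x_*\sim\mathcal N(0,I)$ and $x'\beta$ is a positive multiple of $x_1$. Then $H_*$ is diagonal. With $\pi=E(y\mid x)$ and $\phi=\pi(1-\pi)(\pi-1/2)$,
$$a=H_*^{-1}E(x_*\phi)/\mu,\qquad b_*=H_*^{-1}E(x_*\phi\;x_*'H_*^{-1}x_*).$$
Since $\phi$ is a function of $x_1$ with the sign of $x_1$, both vectors are positive multiples of the first coordinate vector. Hence $\Delta>0$.

In both models, Theorem 2.5 applies when $q\to\infty$. In a fixed problem, (6) and Theorems 2.2 and 2.3 show that *MPCV* is consistent if and only if $K/\sqrt n\to\infty$.

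## 4. Discussion

Averaging predictions removes the variance on which Shao's consistency argument relies, but leaves the bias. For the smooth losses considered here, the bias can replace that variance. With a true model of bounded size, it does so only when the folds greatly outnumber the observations in each fold.

Our results concern subset selection by unpenalised fits, averaged on the scale of the linear predictor. They do not cover the tuning of a LASSO penalty. The positive results require folds of size at least a power of $n$ and candidates of size $n^{o(1)}$. Non-smooth losses may behave differently, since their bias can be of order $m^{-1/2}$ (Zhang, Duchi, and Wainwright 2013).

The results are also asymptotic. For least squares with $K=5$ and one redundant variable, the proof of Theorem 2.2 gives a limiting success probability of $P(|t_4|\le1.5)\approx0.79$. Jung (2018, Table 2) reports frequencies of 0.92 to 0.94 at $n=200$, and we have not rerun those experiments.

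## Appendix

**Proof of Lemma 2.1:** Fix $\eta>0$, sufficiently small in terms of $\delta$ and, when (M4) is used, $\eta_0$. We write $\tilde O(t)$ for a quantity of norm at most $n^{C\eta}t$ for all large $n$, uniformly in $k$ and $D$, where $C$ is an absolute constant. Since $s=n^{o(1)}$, this notation absorbs fixed powers of $s$. In particular, $b_D=\tilde O(1)$.

*Step 1: a good event.* Let $G_k$ be the event that

- $F_i\le n^\eta$ and $\max_j|x_{ij}|\le n^\eta$ for all $i\in I_k$;
- for $l=1,2,3$, every entry of $m^{-1}\sum_{i\in I_k}\ell_{l,i}x_i^{\otimes l}-E(\ell_lx^{\otimes l})$ is at most $n^\eta m^{-1/2}$ in absolute value.

Let $G_0$ be the same event for the whole sample, with $n$ in place of $m$. By (M1) and the Marcinkiewicz–Zygmund inequality, each entry has $r$th absolute moment $O(m^{-r/2})$ for every fixed $r\ge2$, and $O(n^{-r/2})$ in the case of $G_0$. There are polynomially many entries and observations. Markov's inequality therefore gives $P(G_k^c)=O(n^{-M})$ for every $M$. Hence $G_0,\dots,G_K$ all hold with probability tending to one.

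Let $|D|\le2s$, and let $\theta$ be supported on $D$ with $\|\theta\|\le n^{-\delta/4}$. On $G_k$ we have $|x_i'\theta|\le1$ for $i\in I_k$, so
$$m^{-1}\nabla_D^2L_k(\beta+\theta)=H_D+\tilde O(m^{-1/2}+\|\theta\|).\tag{A1}$$
By (M2), this matrix is at least $c_0I$ throughout that ball, for a constant $c_0>0$. Averaging over $k$ gives the same statements for $n^{-1}\nabla_D^2L$.

*Step 2: one fold.* Fix a candidate $D\supset D^*$ and suppress it in the notation. Put
$$g_k=m^{-1}\nabla L_k(\beta),\qquad \hat H_k=m^{-1}\nabla^2L_k(\beta),\qquad T[\theta]=E\{\ell_3x(x'\theta)^2\}.$$
On $G_k$, $g_k=\tilde O(m^{-1/2})$. By (A1) and convexity, $L_k$ has a unique minimiser $\beta+\theta_k$, and $\|\theta_k\|\le2\|g_k\|/c_0=\tilde O(m^{-1/2})$. Expanding the score equation gives
$$0=g_k+\hat H_k\theta_k+\tfrac12T[\theta_k]+\tilde O(m^{-3/2}).$$
Thus $r_k:=\theta_k+H^{-1}g_k=\tilde O(m^{-1})$. Substituting $\theta_k=-H^{-1}g_k+r_k$ once more, we obtain $r_k=Q_k+\tilde O(m^{-3/2})$, where
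$$Q_k=H^{-1}\big\{(\hat H_k-H)H^{-1}g_k-\tfrac12T[H^{-1}g_k]\big\}.$$
The observations are independent and $E(\ell_1x)=0$, so $EQ_k=b_D/m$ exactly. By the Cauchy–Schwarz inequality, $E(\|Q_k\|1_{G_k^c})$ is smaller than every power of $1/n$. Hence
$$B:=E(r_k1_{G_k})=b_D/m+\tilde O(m^{-3/2}),\qquad n\|B\|_H^2=\frac{K^2}{n}\big\{\|b_D\|_H^2+\tilde O(m^{-1/2})\big\}.\tag{A2}$$

*Step 3: the average.* The vectors $r_k1_{G_k}$ are *iid* and bounded by $\tilde O(m^{-1})$. Hoeffding's inequality, applied to each coordinate, shows that their average is $B+\tilde O(m^{-1}K^{-1/2})$, except with probability at most $2s\exp(-n^{2\eta}/2)$. There are at most $(p+1)^s=\exp(n^{o(1)})$ candidates. So, with probability tending to one and for all $D\supset D^*$,
$$\bar\theta=-H^{-1}\bar g+B+\tilde O\big((nm)^{-1/2}\big),\qquad \bar g=\tilde O(n^{-1/2}),$$
where the bound on $\bar g$ comes from $G_0$. In particular, $n\|\bar\theta\|^2=\tilde O(1+n\|B\|^2)$. Also $\bar\theta=\tilde O(m^{-1/2})$ by Step 2. Using (A1) and completing the square,
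$$\begin{aligned}2\{L(\beta+\bar\theta)-L(\beta)\}&=-n\bar g'H^{-1}\bar g+n\|\bar\theta+H^{-1}\bar g\|_H^2+\tilde O(m^{-1/2}n\|\bar\theta\|^2)\\&=-K\|\bar u\|^2+n\|B\|_H^2+\tilde O\big(m^{-1/2}(1+n\|B\|^2)\big).\end{aligned}\tag{A3}$$

*Step 4: leaving out a fold.* Put $h_k=\bar\theta-\theta_k$ and $\varphi_k(t)=L_k(\beta+\theta_k+th_k)$. The overall average corresponds to $t=1$, and the average without fold $k$ to $t=K/(K-1)\le2$. We have $\varphi_k'(0)=0$, and (A1) gives $\varphi_k''(t)=m\|h_k\|_H^2\{1+\tilde O(m^{-1/2})\}$ on $[0,2]$. Since $\{K/(K-1)\}^2-1=c_K$,
$$2\{\varphi_k(K/(K-1))-\varphi_k(1)\}=c_K\,m\|h_k\|_H^2\{1+\tilde O(m^{-1/2})\}.$$
Moreover, $h_k=H^{-1}(g_k-\bar g)+\tilde O(m^{-1})$ and $u_k=\tilde O(1)$. Hence $m\|h_k\|_H^2=\|u_k-\bar u\|^2+\tilde O(m^{-1/2})$. Summing over $k$ and using $Kc_K\le6$,
$$MP(D)-2\{L(\beta+\bar\theta)-L(\beta)\}=c_K\sum_k\|u_k-\bar u\|^2+\tilde O(m^{-1/2}).\tag{A4}$$
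As $m^{-1/2}\le n^{-\delta/2}$, Equations (A2)–(A4) prove (3) for small $\eta$.

*Step 5: unbiased problems.* In both cases, (2) gives $b_D=0$. By (A3) and (A4), it suffices to show that $n\|B\|^2=O(1/n)$.

In the symmetric case, reversing the signs of the errors preserves their distribution and the event $G_k$, and reverses $r_k$. Thus $B=0$.

For squared error, $r_k=(H^{-1}-\hat H_k^{-1})g_k$. Let $G_k'\supset G_k$ be the event that the bound for $l=2$ in Step 1 holds. It depends only on the covariates, and $\hat H_k^{-1}$ is bounded on it. Therefore $E(r_k1_{G_k'})=0$. By the Cauchy–Schwarz inequality, $B=-E(r_k1_{G_k'\setminus G_k})$ is smaller than every power of $1/n$.

*Step 6: underfitted models.* Let $D\not\supset D^*$ have finite $MP(D)$, and let $\bar\beta_D$ be the average of its $K$ fold estimates. This vector lies on the segment between $\hat\beta_{k,D}$, which minimises $L_k$, and the average without fold $k$. By convexity, $L_k(\bar\beta_D)$ is at most the value of $L_k$ at the latter point. Summing over $k$,
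$$MP(D)\ge2\{L(\bar\beta_D)-L(\beta)\}.\tag{A5}$$

We may assume $\eta_0<\delta/2$. Then $t=n^{\eta_0}(n^{-1/2}+m^{-1})\le n^{-\delta/4}$ for large $n$. On $G_0$, $\|\bar g_{D\cup D^*}\|=\tilde O(n^{-1/2})=o(t)$. For $\theta$ supported on $D\cup D^*$ with $\|\theta\|=t$, Step 1 yields
$$2\{L(\beta+\theta)-L(\beta)\}\ge\tfrac12c_0nt^2\ge\tfrac12c_0n^{2\eta_0}(1+K^2/n).$$
By convexity, this lower bound also holds for $\|\theta\|\ge t$. By (M4), it applies to $\theta=\bar\beta_D-\beta$. On the other hand, (3) gives $MP(D^*)=\tilde O(1+K^2/n)$. Together with (A5), this completes the proof for small $\eta$. ■

The remaining proofs use (3) in difference form. For $J\subset N$, let $H_{J*}=E(\ell_2x_Jx_*')$ and put
$$\tilde x_J=x_J-H_{J*}H_*^{-1}x_*,\qquad \tilde H_J=E(\ell_2\tilde x_J\tilde x_J'),\qquad v_{k,J}=(m\tilde H_J)^{-1/2}\sum_{i\in I_k}\ell_{1,i}\tilde x_{i,J}.$$
Block inversion of $H_{D^*\cup J}$ shows that, with probability tending to one and uniformly over candidates,
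$$\begin{aligned}MP(D^*\cup J)-MP(D^*)={}&-K\|\bar v_J\|^2+c_K\sum_k\|v_{k,J}-\bar v_J\|^2\\&+\frac{K^2}{n}\big(\|b_{D^*\cup J}\|_H^2-\|b_*\|_H^2\big)+O\big(n^{-\delta/4}(1+K^2/n)\big).\end{aligned}\tag{A6}$$
In an unbiased problem, the whole second line is $o(1)$.

**Proof of Theorem 2.2:** Take $J=\{j\}$ for any $j\in N$. Selecting $D^*$ requires (A6) to be non-negative. The scalars $v_{k,J}$ are *iid* with mean zero, and by (M2) their variance lies in a compact subset of $(0,\infty)$. As $d$ is bounded, they are normalised sums of variables with bounded fourth moments, and $b_*$ and $b_{D^*\cup J}$ are bounded.

It suffices to consider subsequences on which the variance tends to some $\sigma_0^2>0$, the second line of (A6) tends to a finite $\tau$, and $K$ is constant or tends to infinity. We have $\tau=0$ in part (a), and also whenever $K$ is constant.

If $K\to\infty$, the central limit theorem and the law of large numbers show that (A6) converges in distribution to $\sigma_0^2(2-\chi_1^2)+\tau$. This is non-negative with probability $P(\chi_1^2\le2+\tau/\sigma_0^2)<1$, which gives both claims.

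If $K=f+1$ is constant, the limit is $\sigma_0^2(c_K\chi_f^2-\chi_1^2)$ with independent chi-squared variables. It is non-negative with probability $P(t_f^2\le2+1/f)$, where $t_f$ has Student's distribution. Following Wallace (1959), let $Y=\{f\log(1+t_f^2/f)\}^{1/2}$. Its density on $(0,\infty)$ is proportional to
$$e^{-y^2/2}\Big\{\frac{y^2/f}{1-e^{-y^2/f}}\Big\}^{1/2}.$$
The second factor is increasing, so $Y^2$ is stochastically larger than $\chi_1^2$. Therefore
$$P(t_f^2\le2+1/f)=P\{Y^2\le2f\log(1+1/f)\}\le P(Y^2\le2)\le P(\chi_1^2\le2).\qquad\blacksquare$$

**Proof of Theorem 2.3:** There are finitely many candidates, and Lemma 2.1 excludes the underfitted ones. The first two terms in (A6) have bounded expectations. Hence $(n/K^2)\{MP(D)-MP(D^*)\}$ tends in probability to $\|b_D\|_H^2-\|b_*\|_H^2$ for each $D\supset D^*$. Both claims follow. ■

**Proof of Equation (6):** By linear invariance, we may replace $x_J$ by $\xi=\Omega_J^{-1/2}z_J\sim\mathcal N(0,I_r)$. This vector is independent of $(x_*,\ell_1,\ell_2,\ell_3)$. For $D=D^*\cup J$, we then have $H_D=\mathrm{diag}(H_*,\mu I_r)$ and $V_D=\mathrm{diag}(V_*,\omega I_r)$. The expression in braces in (2) equals its value for $D^*$ plus
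$$\|\xi\|^2\Big\{\frac{\ell_1\ell_2}{\mu}-\frac{\omega\ell_3}{2\mu^2}\Big\}.$$
The $\xi$-coordinates of $b_D$ vanish by symmetry, and the remaining coordinates form the vector $b_*+ra$. Expanding $\|b_*+ra\|_H^2$ gives (6). ■

**Proof of Theorem 2.5:** By the Cauchy–Schwarz inequality, $\mu\ge(E\ell_2x_1^2)^2/E(\ell_2x_1^4)$, and similarly for $\omega$. Thus (M1) and (M2) keep $\mu$, $\omega$ and $\gamma$ bounded away from $0$ and $\infty$. Under (M5), $\tilde x_J=z_J$ and $\tilde H_J=\mu\Omega_J$. Since $\mu\Omega$ is a Schur complement of $H$, the correlation matrix $R$ of $z$ has operator norm at most a constant $C_0$.

Condition on all the $(x_{i,*},y_i)$, and put
$$\tau_k^2=(m\omega)^{-1}\sum_{i\in I_k}\ell_{1,i}^2,\qquad \bar\tau^2=K^{-1}\sum_k\tau_k^2 .$$
The moment argument of Step 1 gives $\max_k|\tau_k^2-1|\to0$ in probability. Conditionally, the $v_{k,J}$ are independent over $k$, with distribution $\mathcal N(0,\gamma\tau_k^2I)$.

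We claim that, for each $\varepsilon\in(0,1)$, each of the following holds with probability tending to one.

**(I)** $K\|\bar v_J\|^2\le(1+\varepsilon)\,2\gamma|J|\log q$ for all non-empty $J\subset N$.

**(II)** For a fixed $r\ge1$, some $J\subset N$ of size $r$ satisfies
$$K\|\bar v_J\|^2-c_K\sum_k\|v_{k,J}-\bar v_J\|^2\ge(1-\varepsilon)\,2\gamma r\log q .$$

*Proof of (I).* If $|J|=r$, then $K\|\bar v_J\|^2$ is conditionally distributed as $\gamma\bar\tau^2\chi_r^2$. Choose $t<1/2$ with $2t(1+\varepsilon/2)=1+\varepsilon/4$. Chernoff's bound gives
$$P\{\chi_r^2>(1+\varepsilon/2)2r\log q\}\le\{(1-2t)^{-1/2}q^{-1-\varepsilon/4}\}^r.$$
There are at most $q^r$ sets of size $r$, so the sum of these bounds over all $J$ tends to zero.

*Proof of (II).* Let $Z_k=(v_{k,\{j\}})_{j\in N}$, which is conditionally $\mathcal N(0,\gamma\tau_k^2R)$. Then $\|\bar v_J\|^2=\bar Z_J'R_J^{-1}\bar Z_J$, and the analogous identity holds for $v_{k,J}-\bar v_J$.

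Fix $0<\zeta<1/(2r)$. Each row of $R$ has squared length at most $C_0^2$, so at most $C_0^2/\zeta^2$ of its entries exceed $\zeta$ in absolute value. A greedy choice gives at least $q\zeta^2/C_0^2$ indices whose pairwise correlations lie in $[-\zeta,\zeta]$. Split these into $r$ blocks of nearly equal size. Form $J$ by taking from each block the index that maximises $\bar Z_j$.

By Slepian's (1962) inequality, the maximum of standard normal variables with correlations at most $\zeta$ stochastically dominates $\sqrt\zeta\,\xi_0+\sqrt{1-\zeta}\,\max_{j\ge1}\xi_j$, where the $\xi_j$ are independent standard normal variables and the two maxima have the same number of terms. Each block has size of order $q$. So, with probability tending to one, $K\bar Z_j^2\ge(1-2\zeta)2\gamma\log q$ for all $j\in J$. The eigenvalues of $R_J$ lie in $[1-r\zeta,1+r\zeta]$, and hence
$$K\|\bar v_J\|^2\ge\frac{1-2\zeta}{1+r\zeta}\,2\gamma r\log q .$$

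The Gaussian vectors $W_k=Z_k-(\tau_k^2/\bar\tau^2)\bar Z$ are conditionally uncorrelated with $\bar Z$. They are therefore conditionally independent of $\bar Z$, and so of $J$. Their coordinates have variance at most $\gamma\tau_k^2$. Since $c_K\le6/K$,
$$\begin{aligned}c_K\sum_k\|v_{k,J}-\bar v_J\|^2&\le12\max_k\Big(\frac{\tau_k^2}{\bar\tau^2}-1\Big)^2\|\bar v_J\|^2+\frac{12}{K(1-r\zeta)}\sum_k\|W_{k,J}\|^2\\&=o_p(1)\,K\|\bar v_J\|^2+O_p(1).\end{aligned}$$
Taking $\zeta$ small proves (II).

*Part (a).* For some $\varepsilon>0$, eventually $K^2\Delta/n\ge(1+2\varepsilon)2\gamma\log q$. Since $\liminf\Delta>0$, the remainder in (A6) is $o(K^2\Delta/n)$. The second term of (A6) is non-negative, and $\Pi_r\ge r\Delta$. By (I), the difference (A6) is at least
$$|J|\big\{(1-o(1))K^2\Delta/n-(1+\varepsilon)2\gamma\log q\big\}>0$$
for all overfitted candidates simultaneously. Lemma 2.1 excludes the underfitted ones.

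*Part (b).* For some $\varepsilon>0$, eventually $K^2\Delta/n\le(1-2\varepsilon)2\gamma\log q$. Then $K^2/n=O(\log n)$, so the remainder in (A6) is $o(1)$. By (II) with $r=1$, some $j\in N$ satisfies
$$MP(D^*\cup\{j\})-MP(D^*)\le-2\varepsilon\gamma\log q+o(1)<0$$
with probability tending to one. This model is a candidate because $s>d$.

*Part (c).* Let $\Phi(r)=\lambda\Pi_r-r$. Since $\Delta>0$, we have $a\ne0$, so $\Phi$ is a quadratic with positive leading coefficient. Hence there is $c>0$ such that $\Phi(r)-\Phi(r_0)\ge c(1+r^2)$ for all non-negative integers $r\ne r_0$.

Divide (A6) by $2\gamma\log q$ and fix $\varepsilon>0$. With probability tending to one, (I) shows that every candidate $D^*\cup J$ with $|J|=r$ has value at least $\Phi(r)-\varepsilon(1+r^2)$. By (II), or trivially if $r_0=0$, some candidate with $|J|=r_0$ has value at most $\Phi(r_0)+\varepsilon(1+r_0^2)$. For $\varepsilon<c/(2+r_0^2)$, it beats all those with $r\ne r_0$. Lemma 2.1 again excludes the underfitted models. ■
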